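\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Exact Convergence Rates of Inertial Primal Dual Dynamics\\ with Hessian-driven Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Peypouquet introduced an inertial system with vanishing viscosity $\alpha/t$ and Hessian-driven damping for bilinearly coupled saddle point problems. For strongly convex-strongly concave problems with unknown moduli, they bounded its primal dual gap by $\bigO(t^{-(\alpha-1)})$. We show that the exact exponent is $2(\alpha-1)$. Under their hypotheses, the gap is $\bigO(t^{-2(\alpha-1)+\varepsilon})$ for every $\varepsilon>0$. If the Hessians are locally Lipschitz and the coupling is nonzero, the gap of a generic trajectory is asymptotic to a positive multiple of $t^{-2(\alpha-1)}$. Moreover, the upper bounds do not require strong convexity. They hold, in Hilbert spaces and for all initial data, whenever the saddle point is linearly stable for the gradient descent-ascent flow. In finite dimension and for $\alpha>4$, no weaker condition on the second derivatives at the saddle point suffices. We apply these results to affinely constrained convex optimization.
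\end{abstract}

\section{Introduction}
Let $\X$ and $\Y$ be real Hilbert spaces, let $f:\X\to\R$ and $g:\Y\to\R$ be convex, and let $A:\X\to\Y$ be linear and bounded. This paper is concerned with the problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}\ \Lag(x,y)=f(x)+\langle Ax,y\rangle-g(y).
\end{equation}
We wish to determine exactly how much an inertial system designed for merely convex-concave problems gains from curvature that was not used to tune it.

\subsection*{Inertial Models for Unconstrained Minimization}
The equation $\ddot x+\frac{\alpha}{t}\dot x+\nabla f(x)=0$ of Su, Boyd and Cand\`es \cite{SBC} models Nesterov's method. It gives the rate $\bigO(t^{-2})$ for $\alpha\ge3$, and its rate remains polynomial when $f$ is strongly convex. Hessian-driven damping was proposed in \cite{AABR} and combined with vanishing viscosity in \cite{APR}. It also appears in the high-resolution model \cite{SDJS}, which has the form
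\begin{equation}\label{HR}
\ddot x+\frac{\alpha}{t}\dot x+\beta\nabla^2f(x)\dot x+\Big(\gamma+\frac rt\Big)\nabla f(x)=0 .
\end{equation}
For suitable coefficients, \eqref{HR} converges linearly on strongly convex functions, although the viscosity is not tuned to the modulus \cite{LSY,WP25}.

\subsection*{Inertial Models for Saddle Point Problems}
Systems with vanishing viscosity for \eqref{P} were studied in \cite{ZDC,DFV,HF26}, and in \cite{BN} for affine constraints. They reach the rate $\bigO(t^{-2})$ for the primal dual gap, and $o(t^{-2})$ for noncritical parameters \cite{HF26}. Other systems, whose constant viscosity is computed from the strong convexity moduli, converge linearly; see \cite{HF25}, \cite[Section 3]{WP26} and, when only $f$ is strongly convex, \cite{ZXH}.

The closest work to ours is that of Wang and Peypouquet \cite{WP26}, who extended \eqref{HR} to \eqref{P} by means of the system
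\begin{equation}\label{PD}\tag{PD-AVD-H}
\left\{
\begin{aligned}
\ddot x+\tfrac{\alpha}{t}\dot x+\beta_f\nabla^2f(x)\dot x+\left(\gamma+\tfrac rt\right)\nabla_x\Lag(x,y+\theta t\dot y)&=0,\\
\ddot y+\tfrac{\alpha}{t}\dot y+\beta_g\nabla^2g(y)\dot y-\left(\gamma+\tfrac rt\right)\nabla_y\Lag(x+\theta t\dot x,y)&=0.
\end{aligned}
\right.
\end{equation}
They take $\alpha\ge3$, $\theta=\frac1{\alpha-1}$ and $r\ge\max(\beta_f,\beta_g)$. The gap is then $\bigO(t^{-2})$ \cite[Theorem 7]{WP26}, and it is $\bigO(t^{-(\alpha-1)})$ if both $f$ and $g$ are strongly convex \cite[Theorem 12]{WP26}. To our knowledge, this is the best available rate for \eqref{PD}. It leaves open whether the linear convergence of \eqref{HR} survives the coupling, what the true exponent is if it does not, and how much curvature is needed.

\subsection*{Our contribution}
We answer these three questions. Given a saddle point $(x^*,y^*)$, write $H_f=\nabla^2f(x^*)$, $H_g=\nabla^2g(y^*)$ and
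$$H=\begin{bmatrix}H_f&0\\0&H_g\end{bmatrix},\qquad K=\begin{bmatrix}0&A^*\\-A&0\end{bmatrix}.$$
In place of strong convexity, we assume that
\begin{equation}\label{S}\tag{S}
\text{the spectrum of $H+K$ is contained in }\{\lambda\in\mathbb C:\operatorname{Re}\lambda>0\}.
\end{equation}
This means that the linearization of the gradient descent-ascent flow at $(x^*,y^*)$ is exponentially stable. In finite dimension, it is the partial curvature condition studied for that flow by G.~Wang and Chizat \cite{WC}. It allows both Hessians to be singular.

\begin{itemize}
\item Under \eqref{S}, every trajectory converges strongly if $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. If $f$ and $g$ are strongly convex, this holds for all $\alpha,\theta>0$ (Section \ref{Sec:I}).

\item In both cases the gap is $\bigO(t^{-2/\theta+\varepsilon})$ for every $\varepsilon>0$. If the Hessians are H\"older continuous at the saddle point, then $t^{2/\theta}$ times the gap has a finite limit (Section \ref{Sec:II}, Theorem \ref{T:main}). The exponent is thus set by the extrapolation parameter $\theta$.

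\item This limit is positive for generic initial data, on every strongly convex-strongly concave problem with $A\ne0$ and locally Lipschitz Hessians, provided $\theta<1$. Hence any nonzero coupling destroys linear convergence. We also show that \eqref{S} cannot be weakened when $\alpha>4$ and $\theta=\frac1{\alpha-1}$ (Section \ref{Sec:III}).

\item For nondegenerate affinely constrained problems, the feasibility error and the objective error are $\bigO(t^{-1/\theta})$ (Section \ref{Sec:IV}).
\end{itemize}

In the setting of \cite[Theorem 12]{WP26}, the rates compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& distance & velocity & gap\\
\midrule
\cite[Theorem 12]{WP26} & $t^{-(\alpha-2)/2}$ & $t^{-(\alpha-1)/2}$ & $t^{-(\alpha-1)}$\\
Theorem \ref{T:main}, same hypotheses & $t^{-(\alpha-1)+\varepsilon}$ & $t^{-(\alpha-1)+\varepsilon}$ & $t^{-2(\alpha-1)+\varepsilon}$\\
Theorem \ref{T:main}, locally Lipschitz Hessians (optimal) & $t^{-(\alpha-1)}$ & $t^{-\alpha}$ & $t^{-2(\alpha-1)}$\\
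\bottomrule
\end{tabular}
\end{center}

Throughout, $f$ and $g$ are convex and of class $C^2$, as in \cite{WP26}, and \eqref{P} has a saddle point $(x^*,y^*)$. The parameters satisfy $\alpha,\beta_f,\beta_g,\gamma,\theta>0$ and $r\ge0$, and time starts at $t_0>0$. Rates are understood as $t\to\infty$, with constants that may depend on the trajectory.

\section{Inertial Dynamics I: Convergence of the Trajectories}\label{Sec:I}
In this section we show that the trajectories of \eqref{PD} converge to the saddle point. This reduces the study of rates to a local problem.

\subsection{The Primal Dual Gap and the Flow}
Set $\Z=\X\times\Y$, $s=(x-x^*,y-y^*)$ and
$$F(s)=\Lag(x,y^*)-\Lag(x^*,y),\qquad B=\begin{bmatrix}\beta_fI&0\\0&\beta_gI\end{bmatrix},\qquad \xi=\frac1\theta,\qquad c=c(t)=\gamma t+r.$$
The gap $F$ is convex and nonnegative, with $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)=H$. The operator $K$ is skew-adjoint, and \eqref{PD} becomes
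\begin{equation}\label{E:s}
\ddot s+\frac\alpha t\dot s+B\nabla^2F(s)\dot s+\frac ct\big[\nabla F(s)+K(s+\theta t\dot s)\big]=0.
\end{equation}

\begin{lemma}\label{L:flow}
For all initial data, \eqref{E:s} has a unique solution on $[t_0,\infty)$. The map $\Gamma_t:(s(t_0),\dot s(t_0))\mapsto(s(t),\dot s(t))$ is a $C^1$ diffeomorphism of $\Z^2$ onto an open subset of $\Z^2$. If $d=\dim\Z<\infty$, then
\begin{equation}\label{E:det}
\det D\Gamma_t=\Big(\frac{t_0}{t}\Big)^{d\alpha}\exp\Big(-\int_{t_0}^t\tr\big(B\nabla^2F(s(\tau))\big)\,d\tau\Big).
\end{equation}
\end{lemma}

\begin{proof}
In the spirit of \cite{AABR}, put $z=\dot s+B\nabla F(s)$. The change of variables $(s,\dot s)\mapsto(s,z)$ is a $C^1$ diffeomorphism, with Jacobian determinant $1$ in finite dimension. It turns \eqref{E:s} into
\begin{equation}\label{E:first}
\dot s=z-B\nabla F(s),\qquad \dot z=-\Big(\frac\alpha t+\theta cK\Big)\big(z-B\nabla F(s)\big)-\frac ct\big(\nabla F(s)+Ks\big).
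\end{equation}
The right-hand side is $C^1$. Thus solutions exist locally in both time directions, are unique, and depend on the data in a $C^1$ manner.

By \eqref{E:s}, the function $U=\frac12\|\dot s\|^2+\frac12\|s\|^2+\frac ctF(s)$ satisfies $\dot U\le\langle s-\frac ctKs,\dot s\rangle\le CU$. If a maximal solution ended at a finite time, $\dot s$ would be bounded, and $s$ would have a limit at that time. Then $\dot z$ would be bounded, $z$ would have a limit, and the solution could be continued. Solutions are therefore global, and the claim on $\Gamma_t$ follows. Finally, the vector field in \eqref{E:first} has divergence $-\tr(B\nabla^2F(s))-d\alpha/t$, and Liouville's formula gives \eqref{E:det}.
\end{proof}

\subsection{The Stability Condition}
The next two lemmas collect standard facts about \eqref{S}. For the finite-dimensional criterion, see also \cite[Theorem 2.1]{WC}.

\begin{lemma}\label{L:S}
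If $H_f$ and $H_g+AA^*$ are invertible, then \eqref{S} holds. If $\dim\Z<\infty$, then \eqref{S} holds if and only if no complex eigenvector of $K$ lies in $\ker H$.
\end{lemma}

\begin{proof}
In the complexification of $\Z$ we have $\operatorname{Re}\langle(H+K)w,w\rangle=\langle Hw,w\rangle\ge0$, so the spectrum of $H+K$ lies in the closed right half-plane. A spectral value $i\lambda$ with $\lambda\in\R$ is then a boundary point of the spectrum, hence an approximate eigenvalue. Since $\|Hw\|^2\le\|H\|\langle Hw,w\rangle$, it follows that \eqref{S} fails exactly when there are $\lambda\in\R$ and unit vectors $w_k=(x_k,y_k)$ with
$$Hw_k\to0\qquad\text{and}\qquad(K-i\lambda)w_k\to0 .$$
This gives the second assertion. Under the hypotheses of the first, such a sequence would satisfy $x_k\to0$, $H_gy_k\to0$ and $A^*y_k\to0$. Hence $y_k\to0$, which is impossible.
\end{proof}

\begin{remark}
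Condition \eqref{S} holds if $f$ and $g$ are strongly convex. It also holds, for every $g$, if $f$ is strongly convex and $A$ is onto. Much less curvature can suffice: take $\X=\Y=\R^d$, $A=\operatorname{diag}(1,\dots,d)$, $g=0$ and $f(x)=\frac12(x_1+\dots+x_d)^2$, for which $H$ has rank one.
\end{remark}

\begin{lemma}\label{L:P}
Assume \eqref{S}. There are a bounded self-adjoint operator $P$ and constants $\nu,C>0$ such that, for all $v\in\Z$,
\begin{align}
\|v\|^2&\le C\big(\langle Hv,v\rangle+\|Kv\|^2\big),\label{E:inv}\\
\tfrac\nu2\|v\|^2&\le\langle BHv,v\rangle+2\nu\langle Pv,Kv\rangle.\label{E:hypo}
\end{align}
\end{lemma}

\begin{proof}
The operator $M=H+K$ is invertible, which gives \eqref{E:inv}. Since $\|e^{-tM}\|$ decays exponentially, $P=\int_0^\infty e^{-tM^*}e^{-tM}dt$ is well defined and solves Lyapunov's equation $M^*P+PM=I$. Therefore
$$2\langle Pv,Kv\rangle=\|v\|^2-2\langle Pv,Hv\rangle\ge\tfrac12\|v\|^2-2\|P\|^2\|H\|\langle Hv,v\rangle .$$
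It suffices to choose $\nu>0$ with $2\nu\|P\|^2\|H\|\le\min(\beta_f,\beta_g)$.
\end{proof}

\subsection{Energy Estimations}
Let $D_f=\langle\nabla f(x),x-x^*\rangle-f(x)+f(x^*)\ge0$, define $D_g$ in the same way, and put $D=D_f+D_g$ and $D_\beta=\beta_fD_f+\beta_gD_g$. Direct computation gives
\begin{equation}\label{E:D}
\langle\nabla F(s),s\rangle=F(s)+D,\qquad \dot D_\beta=\langle B\nabla^2F(s)\dot s,s\rangle .
\end{equation}
With $\eta=\xi(\alpha-1-\xi)$, define
$$W=\tfrac12\|t\dot s+\xi s\|^2+\tfrac\eta2\|s\|^2+tcF(s)+\xi tD_\beta .$$
This energy and the next computation come from \cite[Lemmas 5 and 18]{WP26}. Here we allow $\eta<0$.

\begin{lemma}\label{L:W}
Along every solution of \eqref{E:s},
$$\dot W=-(\alpha-1-\xi)t\|\dot s\|^2-t^2\langle B\nabla^2F(s)\dot s,\dot s\rangle-\big[(\xi-2)\gamma t+(\xi-1)r\big]F(s)-\xi(cD-D_\beta).$$
\end{lemma}

\begin{proof}
By \eqref{E:s},
$$\frac{d}{dt}(t\dot s+\xi s)=-(\alpha-1-\xi)\dot s-tB\nabla^2F(s)\dot s-c\nabla F(s)-\theta cK(t\dot s+\xi s).$$
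Take the inner product with $t\dot s+\xi s$, which removes the term in $K$, and add the derivatives of the last three terms of $W$. The terms in $\langle s,\dot s\rangle$, $\langle\nabla F(s),\dot s\rangle$ and $\langle B\nabla^2F(s)\dot s,s\rangle$ cancel, and \eqref{E:D} gives the formula.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{T:conv}
Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $f$ and $g$ are strongly convex;
\item \eqref{S} holds, $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$.
\end{enumerate}
Then every solution of \eqref{PD} converges strongly to $(x^*,y^*)$.
\end{theorem}

\begin{proof}
(a) Let $\mu>0$ be a common strong convexity modulus, so that $F(s)$ and $D$ are both at least $\frac\mu2\|s\|^2$. The weight $\chi=t^{\xi-1}/c$ satisfies $tc\,\dot\chi/\chi=(\xi-2)\gamma t+(\xi-1)r$. Moreover, $|\dot\chi/\chi|\le C/t$ and $|W-tcF(s)|\le C(t^2\|\dot s\|^2+tD)$. Lemma \ref{L:W} then gives
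$$\frac1\chi\frac{d}{dt}(\chi W)\le-\big(\mu\min(\beta_f,\beta_g)t^2-Ct\big)\|\dot s\|^2-(\xi\gamma t-C)D,$$
which is nonpositive for large $t$. Also $W\ge\frac\mu4tc\|s\|^2$ for large $t$. Hence $\|s\|^2=\bigO(t^{-\xi})$.

(b) Now $2\le\xi\le\alpha-1$. All terms of $W$ are nonnegative, and $\dot W\le0$ once $c\ge\max(\beta_f,\beta_g)$. Thus $F(s)\to0$, $D\to0$, and $t\dot s+\xi s=t^{1-\xi}\frac{d}{dt}(t^\xi s)$ is bounded. Integrating, we see that $s$ is bounded, and so $\dot s\to0$.

By convexity and \eqref{E:D}, $\langle\nabla F(s),h\rangle\le F(h)+D$ for every $h\in\Z$. Consequently, for every $a>0$,
$$\limsup_{t\to\infty}\|\nabla F(s(t))\|\le\frac1a\sup_{\|h\|=a}F(h).$$
Letting $a\to0$ gives $\nabla F(s)\to0$.

To control $Ks$ we integrate the equation, as is done for a different system in \cite[Theorem 2.2]{ZXH}. Put $p=Ks+\frac1{\theta c}(\dot s+B\nabla F(s))$. By \eqref{E:s},
$$\theta t\dot p=-Ks-\nabla F(s)-\frac\alpha c\dot s-\frac{\gamma t}{c^2}\big(\dot s+B\nabla F(s)\big)=-p+o(1).$$
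Therefore $\frac d{dt}(t^\xi p)=o(t^{\xi-1})$, whence $p\to0$ and $Ks\to0$.

We have shown that $\Psi(s(t))\to0$, where $\Psi(s)=F(s)+\frac12\|Ks\|^2$. By \eqref{E:inv} and Taylor's formula, there are $\kappa,a>0$ such that $\Psi(s)\ge\kappa\|s\|^2$ for $\|s\|\le a$. By convexity, $\Psi(s)\ge\kappa a^2$ for $\|s\|\ge a$. It follows that $s\to0$.
\end{proof}

\section{Inertial Dynamics II: The Exact Rate}\label{Sec:II}
In this section we assume \eqref{S}, which holds in both cases of Theorem \ref{T:conv}. The argument rests on the change of variable $u=t^{\xi}s$. It turns the whole coupling term of \eqref{E:s} into $\theta cK\dot u$, a force that does no work. We shall see that the mechanical energy of $u$ is then nonincreasing up to integrable errors.

\subsection{The Rescaled System}
We need the same estimates for $s$, for $t\dot s$, and for the difference of two solutions. To treat them together, let $\Phi$ be either $F$ or its quadratic part $F_0(w)=\frac12\langle Hw,w\rangle$. Let $w:[T,\infty)\to\Z$ be a $C^1$ curve with locally Lipschitz derivative such that, for some $m>0$ and almost every $t$,
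\begin{equation}\label{E:w}
\Big\|\ddot w+B\nabla^2\Phi(w)\dot w+\frac ct\big[\nabla\Phi(w)+K(w+\theta t\dot w)\big]\Big\|\le\frac mt\big(\|w\|+\|\dot w\|\big).
\end{equation}
Define
$$u=t^\xi w,\qquad v=\dot u,\qquad R=\|u\|^2+\|v\|^2,\qquad V=t^{2\xi}\Phi(w),\qquad G=t^\xi\nabla\Phi(w),$$
and
$$\omega(t)=\frac1t+\sup_{0\le\lambda\le1}\|\nabla^2\Phi(\lambda w(t))-H\| .$$
Note that $\omega=1/t$ if $\Phi=F_0$. Up to and including Lemma \ref{L:growth}, constants may depend on $H$, $K$, $m$ and the parameters of the system, but not on $w$ or $T$.

Taylor's formula gives
\begin{equation}\label{E:taylor}
\|G-Hu\|\le\omega\|u\|,\qquad|2V-\langle Hu,u\rangle|\le\omega\|u\|^2 .
\end{equation}
We also have
$$t^\xi\dot w=v-\frac\xi tu,\qquad t^\xi\ddot w=\dot v-\frac{2\xi}tv+\frac{\xi(\xi+1)}{t^2}u,\qquad t^\xi(w+\theta t\dot w)=\theta tv .$$
Hence, wherever $\omega\le1$, inequality \eqref{E:w} yields
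\begin{equation}\label{E:v}
\dot v+B\nabla^2\Phi(w)v+\gamma G+\theta cKv=e,\qquad\text{with}\quad\|e\|\le\frac Ct\sqrt R .
\end{equation}

\subsection{Energy Estimations}
With $P$ and $\nu$ from Lemma \ref{L:P}, set
\begin{equation}\label{E:En}
E=\frac12\|v\|^2+\gamma V+\frac{\nu}{\theta c}\langle Pv,v\rangle,\qquad n=Ku+\frac{v+BHu}{\theta c}.
\end{equation}
The last term of $E$ is a corrector of the kind used in hypocoercivity \cite{Villani}. It is small, but its derivative supplies damping in the directions where $H$ gives none. The vector $n$ controls the part of $u$ that $V$ does not see.

\begin{lemma}\label{L:E}
There are $\omega_0\in(0,1]$ and $C>0$ such that, at almost every $t$ with $\omega(t)\le\omega_0$,
\begin{align}
\dot E&\le-\frac\nu4\|v\|^2+\frac{C\omega}{t}R,\label{E:dE}\\
\|t\dot n+\xi Hu\|&\le C\omega\sqrt R.\label{E:dn}
\end{align}
Moreover, at every $t$ with $\omega(t)\le\omega_0$,
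\begin{equation}\label{E:comp}
\tfrac14\|v\|^2+\gamma V\le E,\qquad\langle Hu,u\rangle\le CE+\omega R,\qquad C^{-1}R\le E+\|n\|^2\le CR .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot V=\langle G,v\rangle+\frac\xi t(2V-\langle G,u\rangle)$, and $|2V-\langle G,u\rangle|\le2\omega R$ by \eqref{E:taylor}. Since $\langle Kv,v\rangle=0$, equation \eqref{E:v} gives
$$\frac d{dt}\Big(\frac12\|v\|^2+\gamma V\Big)\le-\langle BHv,v\rangle+C\omega\|v\|^2+\frac Ct\|v\|\sqrt R+\frac{C\omega}tR .$$
It also gives $\|\dot v+\theta cKv\|\le C\sqrt R$, so that
$$\frac d{dt}\Big(\frac\nu{\theta c}\langle Pv,v\rangle\Big)\le-2\nu\langle Pv,Kv\rangle+\frac Ct\|v\|\sqrt R .$$
We add these inequalities and use \eqref{E:hypo}. Since $1/t\le\omega$, Young's inequality bounds the terms in $\|v\|\sqrt R$ by $\frac\nu8\|v\|^2+\frac{C\omega}tR$. This proves \eqref{E:dE} for small $\omega_0$.

Next, by \eqref{E:v},
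$$\dot n=\frac{e-\gamma G-B(\nabla^2\Phi(w)-H)v}{\theta c}-\frac{\gamma(v+BHu)}{\theta c^2}.$$
Together with \eqref{E:taylor} and $|\frac{\gamma t}{\theta c}-\xi|\le C/t$, this proves \eqref{E:dn}.

The first inequality in \eqref{E:comp} holds for small $\omega_0$ because $t\ge1/\omega_0$. The second one and the bound $E+\|n\|^2\le CR$ follow from \eqref{E:taylor}. Finally, \eqref{E:inv} and $\|n-Ku\|\le C\sqrt R/t$ give $R\le C(E+\|n\|^2+\omega R)$. For small $\omega_0$, the last term is absorbed by the left-hand side.
\end{proof}

\begin{lemma}\label{L:growth}
For every $\varepsilon>0$ there are $\omega_\varepsilon\in(0,\omega_0]$ and $C_\varepsilon>0$ such that, if $\omega\le\omega_\varepsilon$ on $[T,\infty)$, then
$$R(t)\le C_\varepsilon\,(t/T)^\varepsilon R(T)\qquad\text{for all }t\ge T.$$
\end{lemma}

\begin{proof}
Let $\kappa\in(0,1]$ and $J=E+\kappa^2\|n\|^2$, and suppose that $\omega\le\min(\omega_0,\kappa^3)$. By \eqref{E:comp}, with constants independent of $\kappa$,
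$$\omega R\le C\kappa J,\qquad\|Hu\|+\omega\sqrt R\le C\sqrt J,\qquad\kappa\|n\|\le\sqrt J .$$
Then \eqref{E:dE} and \eqref{E:dn} give
$$t\dot J\le C\omega R+2\kappa^2\|n\|\big(\xi\|Hu\|+C\omega\sqrt R\big)\le C\kappa J .$$
Fix $\kappa$ with $C\kappa\le\varepsilon$. Then $J(t)\le(t/T)^\varepsilon J(T)$, and $C^{-1}\kappa^2R\le J\le CR$ gives the claim.
\end{proof}

\begin{lemma}\label{L:limit}
Suppose that $\omega(t)=\bigO(t^{-\sigma})$ for some $\sigma>0$. Then $\|u\|=\bigO(\ln t)$, and $V$ and $\frac12\langle Hu,u\rangle$ converge to the same finite limit.
\end{lemma}

\begin{proof}
By Lemma \ref{L:growth}, applied after increasing $T$, we have $\omega R=\bigO(t^{-\sigma/2})$. The last term of \eqref{E:dE} is thus integrable. As $E\ge0$ for large $t$, we deduce that $E$ has a finite limit and that $\|v\|^2$ is integrable. By \eqref{E:comp}, $v$ and $Hu$ are bounded. Then $t\dot n$ is bounded by \eqref{E:dn}, so $\|n\|=\bigO(\ln t)$, and \eqref{E:comp} gives $\sqrt R=\bigO(\ln t)$.

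It follows that $G$ and $e$ are bounded. Taking the inner product of \eqref{E:v} with $v$, we find that $\|v\|^2$ has a bounded derivative. Being integrable, it tends to $0$. Hence $\gamma V$ has the same limit as $E$, and \eqref{E:taylor} completes the proof.
\end{proof}

\subsection{Convergence Rate Analysis}
We say that the Hessians are \emph{H\"older at the saddle point} if $\|\nabla^2F(s)-H\|=\bigO(\|s\|^\delta)$ as $s\to0$, for some $\delta>0$. The following is our main result.

\begin{theorem}\label{T:main}
Assume (a) or (b) of Theorem \ref{T:conv}, and let $(x,y)$ be a solution of \eqref{PD}.
\begin{enumerate}[label=(\roman*)]
\item For every $\varepsilon>0$,
$$\Lag(x(t),y^*)-\Lag(x^*,y(t))=\bigO\big(t^{-2/\theta+\varepsilon}\big),\qquad\|s(t)\|+\|\dot s(t)\|=\bigO\big(t^{-1/\theta+\varepsilon}\big).$$
\item If the Hessians are H\"older at the saddle point, then the limit
$$\ell=\lim_{t\to\infty}t^{2/\theta}\big[\Lag(x(t),y^*)-\Lag(x^*,y(t))\big]$$
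exists and is finite, and $\|x(t)-x^*\|+\|y(t)-y^*\|=\bigO(t^{-1/\theta}\ln t)$.
\item If the Hessians are Lipschitz near the saddle point and $\theta<1$, then $\|\dot x(t)\|+\|\dot y(t)\|=\bigO(t^{-1-1/\theta}\ln t)$.
\end{enumerate}
In (ii) and (iii), the logarithm can be dropped for $x$ if $H_f$ is invertible, and for $y$ if $H_g$ is invertible. In particular, it is absent in case (a).
\end{theorem}

\begin{proof}
(i) The curve $w=s$ satisfies \eqref{E:w} with $\Phi=F$ and $m=\alpha$. By Theorem \ref{T:conv} and the continuity of $\nabla^2F$, we have $\omega\to0$. Lemma \ref{L:growth} gives $R=\bigO(t^\varepsilon)$, and $V=\bigO(R)$ by \eqref{E:taylor}. Both estimates follow.

(ii) By (i) and the H\"older condition, $\omega=\bigO(t^{-\sigma})$ with $\sigma=\min(1,\delta\xi/2)$. The claim follows from Lemma \ref{L:limit}.

(iii) Put $\zeta=t\dot s$ and $N(t)=\nabla^2F(s(t))$. Since $\xi>1$, (i) gives $\|s\|+\|\dot s\|=\bigO(1/t)$. For large $t$, the map $N$ is locally Lipschitz, and by \eqref{E:s} so is $\dot\zeta$. Moreover, almost everywhere,
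\begin{equation}\label{E:N}
\|N-H\|\le\frac Ct,\qquad\Big\|\frac d{dt}(N\zeta)-N\dot\zeta\Big\|\le C\|\dot s\|\|\zeta\|\le\frac Ct\|\zeta\| .
\end{equation}
Multiplying \eqref{E:s} by $t$, we obtain
$$Y:=\dot\zeta+\frac{\alpha-1}t\zeta+BN\zeta=-c\big[\nabla F(s)+K(s+\theta\zeta)\big].$$
Differentiation of the right-hand side gives
$$\dot Y=\frac\gamma cY-\frac ct\big[N\zeta+K(\zeta+\theta t\dot\zeta)\big].$$
On the other hand, the definition of $Y$ and \eqref{E:N} give
$$\|\dot Y-\ddot\zeta-BH\dot\zeta\|+\frac\gamma c\|Y\|+\frac ct\|(N-H)\zeta\|\le\frac Ct\big(\|\zeta\|+\|\dot\zeta\|\big).$$
Thus $w=\zeta$ satisfies \eqref{E:w} with $\Phi=F_0$ and some $m$. By Lemma \ref{L:limit}, $t^\xi\|\zeta\|=\bigO(\ln t)$.

In both applications of Lemma \ref{L:limit}, the quantity $\langle Hu,u\rangle$ is bounded. Since $H$ is block diagonal with nonnegative blocks, this proves the last assertion.
\end{proof}

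\begin{remark}
The choice $\theta=\frac1{\alpha-1}$ gives the table in the Introduction. No parameter depends on $f$, $g$ or $A$. In particular, with the parameters of \cite{WP26}, the same system retains the rate $\bigO(t^{-2})$ of \cite[Theorem 7]{WP26} on problems where \eqref{S} fails.
\end{remark}

\section{Inertial Dynamics III: Optimality}\label{Sec:III}
In this section we show that neither the rate in Theorem \ref{T:main} nor hypothesis \eqref{S} can be improved.

\subsection{The Rate is Generically Attained}
The lower bound comes from a quadratic form that is almost conserved by the rescaled system.

\begin{lemma}\label{L:Q}
Assume \eqref{S}. Let $Q$ be a bounded self-adjoint operator such that $\langle QKh,Hh\rangle=0$ for all $h\in\Z$, and set $q(h)=\langle QKh,Kh\rangle$. For every $m>0$ there are $T_m,C_m>0$ with the following property. If $T\ge T_m$ and $w$ satisfies \eqref{E:w} on $[T,\infty)$ with $\Phi=F_0$, then
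$$|q(u(t))-q(u(T))|\le\frac{C_m}TR(T)\qquad\text{for all }t\ge T.$$
\end{lemma}

\begin{proof}
Here $\omega=1/t$. For large $T$, Lemma \ref{L:growth} gives $R(t)\le C(t/T)^{1/2}R(T)$. Since $\|n-Ku\|\le C\sqrt R/t$, we have
$$|\langle Qn,n\rangle-q(u)|\le\frac{CR}t\le\frac CTR(T),\qquad|\langle Qn,Hu\rangle|=|\langle Q(n-Ku),Hu\rangle|\le\frac{CR}t .$$
By \eqref{E:dn}, it follows that $|\frac d{dt}\langle Qn,n\rangle|\le CR/t^2$. We conclude by observing that $\int_T^\infty R(t)t^{-2}dt\le CR(T)/T$.
\end{proof}

\begin{theorem}\label{T:generic}
Assume (a) or (b) of Theorem \ref{T:conv}. Let $A\ne0$ and $\theta<1$, and let the Hessians be Lipschitz near the saddle point. Suppose that $H_f$ is invertible, and that $H_g$ is either invertible or not injective. Then the limit $\ell$ in Theorem \ref{T:main} is positive for all initial data outside a meager subset of $\Z^2$. If $\dim\Z<\infty$, this subset also has Lebesgue measure zero.
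\end{theorem}

The conditions on $H_f$ and $H_g$ always hold in case (a). The condition on $H_g$ always holds if $\dim\Y<\infty$.

\begin{proof}
\emph{Step 1: choice of $Q$.} We find $Q$ as in Lemma \ref{L:Q} such that
\begin{equation}\label{E:q}
q\not\equiv0\qquad\text{and}\qquad0\le q(h)\le C\langle Hh,h\rangle\quad\text{for all }h\in\Z.
\end{equation}
If $H_g$ is invertible, take $Q=H^{-1}$. Then $\langle QKh,Hh\rangle=\langle Kh,h\rangle=0$, and \eqref{E:q} holds since $K\ne0$.

Otherwise, let $Q$ be the orthogonal projection onto $\ker H=\{0\}\times\ker H_g$, so that $HQ=0$. For $h=(h_1,h_2)$ we have $q(h)\le\|Ah_1\|^2\le C\langle H_fh_1,h_1\rangle$. If $0\ne h_0\in\ker H$, then $Kh_0\ne0$ by \eqref{E:inv}. Hence $\langle K^2h_0,h_0\rangle=-\|Kh_0\|^2\ne0$, and so $q(Kh_0)=\|QK^2h_0\|^2>0$.

\emph{Step 2: two exceptional solutions.} For $j\in\mathbb N$, let $\mathcal N_j$ be the set of initial data for which $\ell=0$ and $\|s(t)\|+\|\dot s(t)\|\le j/t$ for all $t\ge t_0$. By Theorem \ref{T:main}(i) and $\xi>1$, the set $\{\ell=0\}$ is the union of the $\mathcal N_j$.

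Let $s_1,s_2$ be solutions with data in $\mathcal N_j$, and put $w=s_1-s_2$. After a time that depends only on $j$, both solutions stay in a ball around $0$ on which $\nabla^2F$ is $L$-Lipschitz. From then on,
\begin{align*}
\|\nabla F(s_1)-\nabla F(s_2)-Hw\|&\le\frac{Lj}t\|w\|,\\
\|\nabla^2F(s_1)\dot s_1-\nabla^2F(s_2)\dot s_2-H\dot w\|&\le\frac{Lj}t\big(\|w\|+\|\dot w\|\big).
\end{align*}
Thus $w$ satisfies \eqref{E:w} with $\Phi=F_0$ and a constant $m$ that depends on $j$ but not on $s_1,s_2$. Since $\ell=0$ for both solutions, Lemma \ref{L:limit} gives $t^{2\xi}\langle Hs_i,s_i\rangle\to0$ for $i=1,2$. By \eqref{E:q}, $q(t^\xi w)\to0$. We let $t\to\infty$ in Lemma \ref{L:Q} and divide by $T^{2\xi}$, to obtain
\begin{equation}\label{E:cone}
q(w(T))\le\frac{C'_j}T\big(\|w(T)\|^2+\|\dot w(T)\|^2\big)\qquad\text{for all }T\ge T'_j,
\end{equation}
where $C'_j$ and $T'_j$ do not depend on $s_1,s_2$.

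\emph{Step 3: size of $\mathcal N_j$.} Fix a unit vector $h$ with $q(h)>0$, and then $T\ge T'_j$ with $C'_j/T<q(h)$. Let $\Sigma$ be the closure of $\Gamma_T(\mathcal N_j)$. By continuity, the difference of any two points of $\Sigma$ satisfies the inequality in \eqref{E:cone}. Hence $\Sigma$ meets each line of direction $(h,0)$ in at most one point. The closed set $\Sigma$ therefore has empty interior and, in finite dimension, it has measure zero by Fubini's theorem. By Lemma \ref{L:flow}, the closed set $\Gamma_T^{-1}(\Sigma)\supset\mathcal N_j$ has the same properties. Taking the union over $j$ completes the proof.
\end{proof}

\begin{remark}
If $\ell>0$, then $\liminf t^{1/\theta}\|s(t)\|>0$, and so $\|\dot s\|$ is not $o(t^{-1-1/\theta})$. Thus all three rates in the last row of the table are optimal whenever $A\ne0$. The logarithm in Theorem \ref{T:main}(ii) is also needed in general. Take $\X=\Y=\R$, $f(x)=x^2/2$, $g=0$ and $A=1$, with parameters as in (b). For generic data $t^\xi x(t)\to\pm\sqrt{2\ell}\ne0$, and the first component of \eqref{E:dn} gives $|y(t)|\sim\xi\sqrt{2\ell}\,t^{-\xi}\ln t$.
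\end{remark}

\subsection{The Stability Condition is Necessary}
If the Hessian-driven damping is integrable along a family of trajectories, then volume in phase space contracts too slowly for most of them to converge fast.

\begin{lemma}\label{L:vol}
Let $d=\dim\Z\in[1,\infty)$ and $k>\frac{\alpha+1}2$. The initial data for which
$$\|s(t)\|=\bigO(t^{-k})\qquad\text{and}\qquad\int_{t_0}^\infty\tr\big(B\nabla^2F(s(t))\big)dt<\infty$$
form a set of measure zero.
\end{lemma}

\begin{proof}
For $j\in\mathbb N$, let $\mathcal S_j$ be the closed set of data for which $\|s(t)\|\le jt^{-k}$ on $[t_0,\infty)$ and the integral is at most $j$. It suffices to show that $\vol\mathcal S_j=0$. Below, the constants are uniform over $\mathcal S_j$.

By \eqref{E:s}, $\|\ddot s\|\le C_1(t\|\dot s\|+t^{-k})$. Let $\tau=1/(4C_1t)$, with $t$ so large that $\tau\le t$, and let $\Lambda$ be the maximum of $\|\dot s\|$ on $I=[t,t+\tau]$. Comparing $\dot s$ with its mean over $I$, we get
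$$\Lambda\le\frac2\tau\max_I\|s\|+\tau\max_I\|\ddot s\|\le Ct^{1-k}+\frac\Lambda2 .$$
Hence $\|\dot s(t)\|\le Ct^{1-k}$, and $\vol\Gamma_t(\mathcal S_j)\le Ct^{d(1-2k)}$. On the other hand, \eqref{E:det} gives $\vol\Gamma_t(\mathcal S_j)\ge e^{-j}(t_0/t)^{d\alpha}\vol\mathcal S_j$. Since $2k-1>\alpha$, the conclusion follows by letting $t\to\infty$.
\end{proof}

\begin{theorem}\label{T:iff}
Let $\dim\Z<\infty$, $\alpha>4$ and $\theta=\frac1{\alpha-1}$. Fix $A$ and symmetric positive semidefinite operators $H_f,H_g$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item Condition \eqref{S} holds.
\item Whenever \eqref{P} has a saddle point at which the Hessians of $f,g$ are H\"older and equal to $H_f,H_g$, the gap is $\bigO(t^{-2(\alpha-1)})$ along every solution of \eqref{PD}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{T:main} shows that (i) implies (ii). Suppose now that \eqref{S} fails. Since $\alpha>4$, we can choose $k$ with $\frac{\alpha+1}2<k<\alpha-\frac32$. Set $\delta=2(\alpha-1-k)/k$, so that $k\delta>1$ and $k(2+\delta)=2(\alpha-1)$. The functions
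$$f(x)=\tfrac12\langle H_fx,x\rangle+\|x\|^{2+\delta},\qquad g(y)=\tfrac12\langle H_gy,y\rangle+\|y\|^{2+\delta}$$
are admissible in (ii), with saddle point $(0,0)$.

By Lemma \ref{L:S}, $K$ has a complex eigenvector $(h_1,h_2)\in\ker H$. Let
$$\Z_0=\operatorname{span}(\operatorname{Re}h_1,\operatorname{Im}h_1)\times\operatorname{span}(\operatorname{Re}h_2,\operatorname{Im}h_2).$$
This is a nonzero subspace of $\ker H$, which $K$, $B$ and $\nabla F$ map into itself. By \eqref{E:first}, solutions with data in $\Z_0^2$ remain in $\Z_0$. There they solve \eqref{E:s} with $F(s)=\|x\|^{2+\delta}+\|y\|^{2+\delta}$.

If such a solution has gap $\bigO(t^{-2(\alpha-1)})$, then $\|s\|=\bigO(t^{-k})$. The Hessian of $F|_{\Z_0}$ along it is then $\bigO(t^{-k\delta})$, hence integrable. By Lemma \ref{L:vol}, applied in $\Z_0$, this occurs only for a null subset of $\Z_0^2$. Therefore (ii) fails.
\end{proof}

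\begin{remark}
The Hessian-driven damping is needed as well. Lemmas \ref{L:flow} and \ref{L:vol} remain valid for $\beta_f=\beta_g=0$. In that case, let $\alpha>3$, $\theta=\frac1{\alpha-1}$ and $k=\alpha-1$. On every finite-dimensional strongly convex-strongly concave problem, Lemma \ref{L:vol} shows that the gap fails to be $\bigO(t^{-2(\alpha-1)})$ for almost all initial data.
\end{remark}

\section{Inertial Dynamics IV: The Affinely Constrained Case}\label{Sec:IV}
In this section we minimize $f(x)$ subject to $Ax=b$. We assume that there is a pair $(x^*,y^*)$ with $\nabla f(x^*)+A^*y^*=0$ and $Ax^*=b$. For $\rho>0$, let
$$f_\rho(x)=f(x)+\frac\rho2\|Ax-b\|^2,\qquad\Lag_\rho(x,y)=f_\rho(x)+\langle y,Ax-b\rangle .$$
With $\beta>0$, the system of \cite[Section 4]{WP26} reads
\begin{equation}\label{E:AL}
\left\{
\begin{aligned}
\ddot x+\tfrac\alpha t\dot x+\beta\nabla^2f_\rho(x)\dot x+\left(\gamma+\tfrac rt\right)\big[\nabla f_\rho(x)+A^*(y+\theta t\dot y)\big]&=0,\\
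\ddot y+\tfrac\alpha t\dot y-\left(\gamma+\tfrac rt\right)\big[A(x+\theta t\dot x)-b\big]&=0.
\end{aligned}
\right.
\end{equation}
Since $g=\langle b,\cdot\rangle$ has no curvature, \cite[Theorem 12]{WP26} does not apply here, even if $f$ is strongly convex.

\begin{theorem}\label{T:affine}
Let $\alpha\ge3$ and $\frac1{\alpha-1}\le\theta\le\frac12$. Suppose that $A$ has closed range, that $\nabla^2f(x^*)+A^*A$ is invertible, and that $\nabla^2f$ is H\"older at $x^*$. Then every solution of \eqref{E:AL} satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\Lag_\rho(x(t),y^*)-\Lag_\rho(x^*,y^*)=\bigO(t^{-2/\theta})$;
\item $\|x(t)-x^*\|+\|Ax(t)-b\|+|f(x(t))-f(x^*)|=\bigO(t^{-1/\theta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the range of $A$. Since $A^*\Pi=A^*$, $\Pi A=A$ and $\Pi b=b$, the pair $(x,\Pi y)$ solves \eqref{E:AL}. Replacing $y^*$ by $\Pi y^*$ changes neither the optimality conditions nor the quantities to be estimated. We may thus assume that $A$ is onto, so that $AA^*$ is invertible.

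System \eqref{E:AL} is \eqref{PD} for $f_\rho$ and $g=\langle b,\cdot\rangle$, with $\beta_f=\beta_g=\beta$. The operator $\nabla^2f_\rho(x^*)\succeq\min(1,\rho)(\nabla^2f(x^*)+A^*A)$ is invertible, so \eqref{S} holds by Lemma \ref{L:S}. Theorem \ref{T:main} gives (i) and $\|x(t)-x^*\|=\bigO(t^{-1/\theta})$. The rest of (ii) follows because $A$ and $f$ are Lipschitz near $x^*$.
\end{proof}

\begin{remark}
For general convex $f$, the gap, the feasibility error and the objective error are shown to be $\bigO(t^{-2})$ in \cite[Section 4]{WP26}. Under the nondegeneracy assumed above and for $\theta=\frac1{\alpha-1}$, the exponents become $2(\alpha-1)$, $\alpha-1$ and $\alpha-1$, respectively.
\end{remark}

\section{Conclusions}
The primal dual gap of \eqref{PD} decays with exponent $2/\theta$, which is twice the exponent known for $\theta=\frac1{\alpha-1}$. For this upper bound, linear stability of the saddle point can replace strong convexity, and it is necessary in the sense of Theorem \ref{T:iff}. On coupled strongly convex-strongly concave problems with locally Lipschitz Hessians, generic trajectories attain the rate, so the linear convergence of the unconstrained model does not carry over. We have not determined whether the factor $t^\varepsilon$ in Theorem \ref{T:main}(i) can be removed when the Hessians are merely continuous.

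\begin{thebibliography}{99}

\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, P. Redont, A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics, \emph{J. Math. Pures Appl.} 81 (2002).

\bibitem{APR} H. Attouch, J. Peypouquet, P. Redont, Fast convex optimization via inertial dynamics with Hessian driven damping, \emph{J. Differential Equations} 261 (2016).

\bibitem{BN} R. I. Bo\c t, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, \emph{J. Differential Equations} 303 (2021).

\bibitem{DFV} K.-W. Ding, J. Fliege, P. T. Vuong, Fast convergence of inertial primal-dual dynamics and algorithms for a bilinearly coupled saddle point problem, Optimization Online (2023).

\bibitem{HF25} X. He, Y.-P. Fang, Nesterov acceleration for strongly convex-strongly concave bilinear saddle point problems: discrete and continuous-time approaches, arXiv:2509.08258 (2025).

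\bibitem{HF26} X. He, Y.-P. Fang, Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms, arXiv:2606.18724 (2026).

\bibitem{LSY} B. Li, B. Shi, Y.-X. Yuan, Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity, \emph{SIAM J. Optim.} 34 (2024).

\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan, W. J. Su, Understanding the acceleration phenomenon via high-resolution differential equations, \emph{Math. Program.} 195 (2022).

\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{Villani} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202 (2009).

\bibitem{WC} G. Wang, L. Chizat, Local convergence of gradient methods for min-max games: partial curvature generically suffices, arXiv:2305.17275 (2023).

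\bibitem{WP25} Z. Wang, J. Peypouquet, Fast convex optimization via inertial systems with asymptotically vanishing viscosity and Hessian-driven damping, arXiv:2506.21730 (2025).

\bibitem{WP26} Z. Wang, J. Peypouquet, Inertial primal dual dynamics with Hessian-driven damping for saddle point problems, arXiv:2607.26235 (2026).

\bibitem{ZDC} X. Zeng, L. Dou, J. Chen, Accelerated first-order continuous-time algorithm for solving convex-concave bilinear saddle point problem, \emph{IFAC-PapersOnLine} 53 (2020).

\bibitem{ZXH} Y.-X. Zhang, Y.-B. Xiao, X. He, Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems, arXiv:2610.29723 (2026).

\end{thebibliography}

\end{document}
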